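# A SHORT PROOF OF A STRONG METRIC REGULARITY THEOREM FOR DIFFERENTIAL GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cibulka, Dontchev, Krastanov and Veliov studied an initial value problem coupled with a finite-dimensional generalized equation. They assumed that the linearized generalized equation is strongly metrically regular at each point of the closure of the graph of a bounded measurable reference control. From this they deduced strong metric regularity of the coupled system in $W^{1,\infty}\times L^\infty$, and also in $C^1\times C$ when that control is isolated or continuous. We give a short, self-contained proof of both assertions. The main step is that the solution of the generalized equation nearest to the reference control value is a time-independent Lipschitz function of the state, the perturbation and that value. Both assertions then follow from one Picard iteration.

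**Key Words.** generalized equation, control system, strong metric regularity, nearest point, contraction mapping.

**AMS Subject Classification (2010):** 49K40, 49J40, 49J53, 90C31.

## 1. Introduction

Let $T>0$ and $x_0\in\mathbb R^m$. This paper is about the Differential Generalized Equation (DGE)

$$\dot x(t)=g(x(t),u(t)),\qquad x(0)=x_0, \tag{1}$$

$$f(x(t),u(t))+F(u(t))\ni 0 \tag{2}$$

on $[0,T]$. The function $g:\mathbb R^m\times\mathbb R^n\to\mathbb R^m$ is locally Lipschitz, $f:\mathbb R^m\times\mathbb R^n\to\mathbb R^d$ is continuously differentiable, and $F:\mathbb R^n\rightrightarrows\mathbb R^d$ is an arbitrary set-valued mapping. The model was introduced by Cibulka, Dontchev, Krastanov and Veliov [2], who take $f$ and $g$ twice continuously differentiable. If $F$ is a normal cone mapping, it is a differential variational inequality [11]. If $F\equiv\{0\}$, it is a differential algebraic equation.

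Perturbations of (1)–(2) are described by the mapping

$$M(x,u):=\begin{pmatrix}\dot x-g(x,u)\\ x_0-x(0)\\ f(x,u)+F(u)\end{pmatrix}. \tag{3}$$

It acts from $X\times Z$ to the subsets of $Z\times\mathbb R^m\times Z$, where $(X,Z)$ is either $(W^{1,\infty},L^\infty)$ or $(C^1,C)$. These are spaces of functions on $[0,T]$ with values of the appropriate dimension. Relations between functions are understood almost everywhere in the first case and everywhere in the second. The norm of $Z$ is $\|\cdot\|_\infty$, that of $X$ is $\|x\|_\infty+\|\dot x\|_\infty$, and products carry the sum norm. We write $\mathbb B_r(a)$ for the closed ball with center $a$ and radius $r$.

Let $\mathcal F$ be a set-valued mapping between Banach spaces and let $\bar b\in\mathcal F(\bar a)$. Then $\mathcal F$ is *strongly metrically regular* at $\bar a$ for $\bar b$ if, for some neighborhoods $U$ of $\bar a$ and $V$ of $\bar b$, the mapping $V\ni b\mapsto\mathcal F^{-1}(b)\cap U$ is a Lipschitz function. Equivalently, there is a Lipschitz function $s$, defined near $\bar b$, such that

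$$b\in\mathcal F(a)\iff a=s(b)\qquad\text{for all }(a,b)\text{ near }(\bar a,\bar b). \tag{4}$$

Indeed, the definition gives (4) on $U\times V$. Conversely, if (4) holds on $U\times V$, then $s(\bar b)=\bar a$, and the definition holds with $U$ and $V\cap s^{-1}(U)$.

We need two textbook facts. The first is Banach's contraction principle with a parameter.

**Theorem 1.** *Let $P$ be a normed space, $Y$ a Banach space, and let $\Phi:P\times Y\to Y$ satisfy, for some $c\ge0$ and all arguments,*

$$\|\Phi(p,a)-\Phi(p',a')\|\le c\|p-p'\|+\tfrac12\|a-a'\|. \tag{5}$$

*Then each $\Phi(p,\cdot)$ has exactly one fixed point $a_p$, and $\|a_p-a_{p'}\|\le2c\|p-p'\|$.*

The estimate is obtained by putting $a=a_p$ and $a'=a_{p'}$ in (5). The second fact concerns functions between subsets of Euclidean spaces.

**(L)** *A locally Lipschitz function is Lipschitz on each compact subset $N$ of its domain, and it agrees on $N$ with a Lipschitz function defined on the whole space.*

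The function is bounded on $N$, so pairs of points with unbounded difference quotients would cluster at a single point, contrary to the local Lipschitz property. A component $\varphi$ with Lipschitz constant $L$ on $N$ is extended by McShane's formula $a\mapsto\min_{b\in N}\{\varphi(b)+L\|a-b\|\}$, see [8].

From these two facts we prove the central result of [2], Theorem 17 there, which is Theorem 5 below. Section 2 solves the inclusion (2) near a compact set by means of a single Lipschitz function. Section 3 substitutes this function into (1). Each section ends with a discussion of earlier work. Statement numbers and comparisons refer to the research report version of [2].

## 2. The nearest solution

In this section $x$, $q$, $u$ and $v$ are vectors. Put

$$S(x,q):=\{u\in\mathbb R^n\mid q\in f(x,u)+F(u)\}.$$

Call a pair $(\xi,w)\in\mathbb R^m\times\mathbb R^n$ *regular* if the mapping

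$$u\mapsto\mathcal W(u):=f(\xi,w)+D_uf(\xi,w)(u-w)+F(u)$$

is strongly metrically regular at $w$ for $0$. In particular, $w\in S(\xi,0)$ for such a pair. We begin with a form of Robinson's implicit function theorem [12], and include his contraction argument.

**Lemma 2.** *If $(\xi,w)$ is regular, then there is a Lipschitz function $\sigma:\mathbb R^m\times\mathbb R^d\to\mathbb R^n$ with $\sigma(\xi,0)=w$ such that*

$$u\in S(x,q)\iff u=\sigma(x,q)\qquad\text{for all }(x,q,u)\text{ near }(\xi,0,w). \tag{6}$$

*Proof.* Let $s$ be the function that (4) provides for $\mathcal W$, and set

$$e(x,u):=f(x,u)-f(\xi,w)-D_uf(\xi,w)(u-w).$$

Since $e(\xi,w)=0$, for $(x,q,u)$ in a product of three small closed balls centered at $\xi$, $0$ and $w$ we have

$$u\in S(x,q)\iff q-e(x,u)\in\mathcal W(u)\iff u=s(q-e(x,u)).$$

The function $e$ is continuously differentiable and $D_ue(\xi,w)=0$. Hence, if the balls are small enough, $\Phi((x,q),u):=s(q-e(x,u))$ satisfies (5) on their product. Extend $\Phi$ to the whole space by first projecting each of $x,q,u$ onto its ball. The projections are nonexpansive, so (5) is preserved.

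Let $\sigma(x,q)$ be the fixed point given by Theorem 1. Then $\sigma$ is Lipschitz and (6) holds. Finally, $w\in S(\xi,0)$ gives $\sigma(\xi,0)=w$. ∎

Different regular pairs may give different branches $\sigma$, even over the same $(x,q)$. We combine them into one function by adding a variable $v$ and choosing the solution nearest to $v$.

**Theorem 3.** *Let $K$ be a nonempty compact set of regular pairs. Then there are $\varepsilon>0$ and a Lipschitz function $\pi:\mathbb R^m\times\mathbb R^d\times\mathbb R^n\to\mathbb R^n$ such that*

$$u\in S(x,q)\iff u=\pi(x,q,w) \tag{7}$$

*whenever $(\xi,w)\in K$ and $(x,q,u)\in\mathbb B_\varepsilon(\xi)\times\mathbb B_\varepsilon(0)\times\mathbb B_\varepsilon(w)$.*

*Proof.* Let $\pi_0(x,q,v)$ be the point of $S(x,q)$ nearest to $v$, whenever there is exactly one such point.

Fix $(\xi,w)\in K$ and take $\sigma$ from Lemma 2. By (6) and the continuity of $\sigma$, there is $\rho>0$ such that, for all $(x,q)$ near $(\xi,0)$,

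$$S(x,q)\cap\mathbb B_{3\rho}(w)=\{\sigma(x,q)\}\subset\mathbb B_\rho(w).$$

A point $v\in\mathbb B_\rho(w)$ is within $2\rho$ of $\sigma(x,q)$, and farther than $2\rho$ from every other point of $S(x,q)$. Therefore

$$\pi_0(x,q,v)=\sigma(x,q)\qquad\text{on an open neighborhood of }(\xi,0,w).$$

Let $\Omega$ be the union of these neighborhoods over $(\xi,w)\in K$. On $\Omega$ the function $\pi_0$ is defined, locally Lipschitz, and locally constant in $v$. Since $K$ is compact and $\Omega$ is open, for some $\varepsilon>0$ the compact set

$$N:=\bigcup_{(\xi,w)\in K}\mathbb B_\varepsilon(\xi)\times\mathbb B_\varepsilon(0)\times\mathbb B_\varepsilon(w)$$

lies in $\Omega$. By (L), $\pi_0$ agrees on $N$ with a Lipschitz function $\pi$ defined everywhere.

Now take $(\xi,w)$ and $(x,q,u)$ as in the statement. The function $\pi_0(x,q,\cdot)$ is locally constant on the connected set $\mathbb B_\varepsilon(w)$, so

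$$\pi_0(x,q,u)=\pi_0(x,q,w)=\pi(x,q,w).$$

The point $u$ belongs to $S(x,q)$ exactly when it is its own nearest point in that set, that is, when $u=\pi_0(x,q,u)$. This proves (7). ∎

**Remark 2.1.** Let $n=d=1$, $f(x,u)=u^2-1$ and $F\equiv\{0\}$. For $q$ near $0$ and $v$ near $\pm1$, the nearest solution is $\operatorname{sign}(v)\sqrt{1+q}$. A reference control may switch between $1$ and $-1$ on an arbitrary measurable set. Substituting it for $v$ selects the correct branch at every instant.

Earlier passages from one regular point to a compact set of them take the form of uniformity theorems, which give common radii and a common Lipschitz constant for a family of local inverses. See [4], [2, Theorem 11], [9, Theorem 4.8] and [3], and also [13] for subregularity. Theorem 3 works with one function instead. Its definition involves no choices, so there are no local pieces to match.

The device is borrowed from the nearest point projection onto a submanifold or a set of positive reach [6]. Least-norm solutions have also been used in time-stepping for complementarity systems [7]. We do not know of an earlier use of the nearest solution to prove the theorem of the next section.

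## 3. Strong metric regularity

Fix a reference solution $(\bar x,\bar u)$ of (1)–(2). As in [2], $\bar x$ is Lipschitz and $\bar u$ is a bounded measurable function defined at every $t\in[0,T]$. The hypothesis, which is condition (25) of [2], reads

$$(\bar x(t),w)\ \text{ is regular for every }(t,w)\in\operatorname{cl}\operatorname{gph}\bar u. \tag{8}$$

The pairs $(\bar x(t),w)$ in (8) form a compact set $K$, being a continuous image of the compact set $\operatorname{cl}\operatorname{gph}\bar u$. Let $\varepsilon$ and $\pi$ be given by Theorem 3 for this $K$.

Following [2, Definition 14], call $\bar u$ *isolated* if there is an open set $\mathcal O\subset\mathbb R^{1+n}$ such that

$$\{(t,v)\in\mathcal O\mid t\in[0,T],\ v\in S(\bar x(t),0)\}=\operatorname{gph}\bar u.$$

**Lemma 4.** *Under condition (8) the following are equivalent:*

(i) *$\bar u$ is isolated;*

(ii) *$\bar u$ is continuous;*

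(iii) *$\bar u$ is Lipschitz.*

*Proof.* Assume (i), fix $\tau\in[0,T]$, and take $\sigma$ from Lemma 2 for the pair $(\bar x(\tau),\bar u(\tau))$. The function $v(t):=\sigma(\bar x(t),0)$ is Lipschitz and $v(\tau)=\bar u(\tau)$. For $t\in[0,T]$ near $\tau$ we have $(t,v(t))\in\mathcal O$ and, by (6), $v(t)\in S(\bar x(t),0)$. Hence $v(t)=\bar u(t)$ for these $t$. So $\bar u$ is locally Lipschitz, and (L) gives (iii).

Clearly (iii) implies (ii). If (ii) holds, extend $\bar u$ continuously to $\mathbb R$. By (7), the only point of $S(\bar x(t),0)$ in $\mathbb B_\varepsilon(\bar u(t))$ is $\bar u(t)$. Thus (i) holds with $\mathcal O=\{(t,v)\mid\|v-\bar u(t)\|<\varepsilon\}$. ∎

**Theorem 5** ([2, Theorem 17]). *Under condition (8), the mapping*

$$M:W^{1,\infty}\times L^\infty\rightrightarrows L^\infty\times\mathbb R^m\times L^\infty$$

*defined in (3) is strongly metrically regular at $(\bar x,\bar u)$ for $0$. If, moreover, one of (i)–(iii) in Lemma 4 holds, then the same is true of*

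$$M:C^1\times C\rightrightarrows C\times\mathbb R^m\times C.$$

*Proof.* Let $(X,Z)$ be $(W^{1,\infty},L^\infty)$ in the first case and $(C^1,C)$ in the second. In both cases $(\bar x,\bar u)\in X\times Z$; in the second this follows from Lemma 4 and (1). Near $(\bar x,\bar u)$ the mapping $M$ involves only the values of $g$ on a compact set. By (L) we may therefore assume that $g$ is Lipschitz on the whole space. Then

$$h(x,q,v):=g(x,\pi(x,q,v))$$

has a global Lipschitz constant $L>0$. For $p=(r,y,q)\in Z\times\mathbb R^m\times Z$ and $x\in C$ define

$$\Phi(p,x)(t):=x_0-y+\int_0^t\big[h(x(\tau),q(\tau),\bar u(\tau))+r(\tau)\big]\,d\tau .$$

Let $(x,u)\in X\times Z$, and suppose that $\|x-\bar x\|_\infty$, $\|u-\bar u\|_\infty$ and $\|q\|_\infty$ are at most $\varepsilon$. Apply (7) pointwise with $(\xi,w)=(\bar x(t),\bar u(t))$, and write the differential equation in integral form. This gives

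$$p\in M(x,u)\iff u=\pi(x,q,\bar u)\ \text{ and }\ x=\Phi(p,x). \tag{9}$$

We now solve the two equations on the right of (9) for every $p$, small or not. Give $C$ the equivalent norm $\|x\|_*:=\max_{t\in[0,T]}e^{-2Lt}\|x(t)\|$. Since $e^{-2Lt}\int_0^tLe^{2L\tau}d\tau\le\frac12$, we have

$$\|\Phi(p,x)-\Phi(p',x')\|_*\le T\|r-r'\|_\infty+\|y-y'\|+LT\|q-q'\|_\infty+\tfrac12\|x-x'\|_* .$$

By Theorem 1, $\Phi(p,\cdot)$ has a unique fixed point $x_p$, and $p\mapsto x_p$ is Lipschitz into $C$. Because $x_p,q,\bar u,r$ belong to $Z$ and $\pi,g$ are Lipschitz, the functions

$$u_p:=\pi(x_p,q,\bar u)\qquad\text{and}\qquad\dot x_p=g(x_p,u_p)+r \tag{10}$$

belong to $Z$ and depend on $p$ in a Lipschitz way in the norm of $Z$. Thus $p\mapsto(x_p,u_p)$ is Lipschitz into $X\times Z$, and (9) becomes

$$p\in M(x,u)\iff(x,u)=(x_p,u_p)\qquad\text{for all }(x,u,p)\text{ near }(\bar x,\bar u,0).$$

This is (4) for $M$. ∎

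**Remark 3.1.** In (10), time enters the control only through the arguments of the Lipschitz function $\pi$. This is why measurability and continuity need no separate proofs. The corresponding step in [2, Lemma 16] appeals to Lipschitz dependence of a localized inverse on $t$. That dependence is not available when $\bar u$ jumps, since the value of this inverse at $0$ is $\bar u(t)$. Formula (10) does not require it.

Eliminating the control to obtain a Lipschitz differential equation is a known strategy. It is used for differential variational inequalities by Pang and Stewart [11] (see also [10]), and for the linearized DGE in [2]. The weighted norm is due to Bielecki [1]. The comparison of an isolated solution with a local branch in Lemma 4 comes from [2, Theorem 15]; see also [9, Proposition 4.4].

The simplification lies in Theorem 3 and the identity (9). The proof in [2], the only earlier one known to us, has the following steps:

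- It linearizes $M$ by Robinson's theorem in function spaces (Corollary 9).
- It quotes a quantitative perturbation theorem [5, Theorem 5G.3] and tracks its constants through a finite covering (Theorems 10 and 11, Corollary 12).
- It establishes a measurability lemma (Lemma 16).
- It solves the reduced equation by a continuation argument and two applications of Grönwall's lemma.
- For the second assertion, it uses Theorem 15, which applies the perturbation theorem twice more, and then repeats the estimates in $C$.

Here Robinson's argument is needed only in finite dimensions, at one point at a time, and it is proved in full. Compactness enters only through the choice of $\varepsilon$ and through (L). The reduced equation is nonlinear but globally Lipschitz, so one contraction gives existence, uniqueness and Lipschitz dependence in both pairs of spaces.

## REFERENCES

[1] A. BIELECKI, Une remarque sur la méthode de Banach–Cacciopoli–Tikhonov dans la théorie des équations différentielles ordinaires, Bull. Acad. Polon. Sci. Cl. III **4** (1956) 261–264.

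[2] R. CIBULKA, A. L. DONTCHEV, M. I. KRASTANOV, V. M. VELIOV, Metrically regular differential generalized equations, Research Report 2016-07, ORCOS, Vienna University of Technology. Journal version: SIAM J. Control Optim. **56** (2018) 316–342.

[3] R. CIBULKA, J. PREININGER, T. ROUBAL, On uniform regularity and strong regularity, Optimization **68** (2019) 549–577.

[4] A. L. DONTCHEV, M. I. KRASTANOV, R. T. ROCKAFELLAR, V. M. VELIOV, An Euler–Newton continuation method for tracking solution trajectories of parametric variational inequalities, SIAM J. Control Optim. **51** (2013) 1823–1840.

[5] A. L. DONTCHEV, R. T. ROCKAFELLAR, *Implicit Functions and Solution Mappings*, Second Edition, Springer, 2014.

[6] H. FEDERER, Curvature measures, Trans. Amer. Math. Soc. **93** (1959) 418–491.

[7] L. HAN, A. TIWARI, M. K. CAMLIBEL, J.-S. PANG, Convergence of time-stepping schemes for passive and extended linear complementarity systems, SIAM J. Numer. Anal. **47** (2009) 3768–3796.

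[8] E. J. MCSHANE, Extension of range of functions, Bull. Amer. Math. Soc. **40** (1934) 837–842.

[9] I. MEHRABINEZHAD, R. PINI, A. UDERZO, Existence and continuity of solution trajectories of generalized equations with application in electronics, arXiv:1801.03116 (2018).

[10] J.-S. PANG, J. SHEN, Strongly regular differential variational systems, IEEE Trans. Automat. Control **52** (2007) 242–255.

[11] J.-S. PANG, D. E. STEWART, Differential variational inequalities, Math. Program. **113** (2008) 345–424.

[12] S. M. ROBINSON, Strongly regular generalized equations, Math. Oper. Res. **5** (1980) 43–62.

[13] T. ROUBAL, A note on the uniformity of strong subregularity around the reference point, Kybernetika **61** (2025) 635–646.
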